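# Parallel $k$-stage flowshops under makespan constraint: beating $1-1/e$, with nearly matching Unique Games hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(m,k)$-Flowshop-Packing problem, a most profitable set of jobs has to be completed by a common deadline on $m$ identical $k$-stage flowshops. Tong, Xu and Zhang presented an approximation scheme for $k=2$ and fixed $m$, and asked what is possible when $m$ is part of the input. We study this question for every fixed $k$, in the model where the job order may differ between machines. We give a randomized polynomial-time algorithm whose expected ratio exceeds $1-1/e$ for each $k$, by at least $k^{-1/2}(\log k)^{-O(\log\log k)}$ as $k$ grows. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no such algorithm exceeds $1-1/e$ by more than $O(k^{-1/2}\log^{3/4}k)$, even for unit profits. Under these assumptions the approximation threshold is therefore $1-1/e+k^{-1/2+o(1)}$.

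## 1. Introduction

We consider profit maximization on parallel flowshops with a hard deadline. There are $m$ identical flowshops, each with $k$ machines, and $n$ jobs, each with $k$ operations and a profit. A selected job is assigned to one flowshop and visits its machines in order. The goal is to maximize the total profit of the selected jobs while keeping the makespan at most 1. Extending the terminology of Tong et al. [25], we call this the *$(m,k)$-Flowshop-Packing* problem.

Chen et al. [6] introduced the two-stage case as a model for cloud servers, which read the data for a request and then transmit it. In this application a request has few stages, but the number of servers is large. The case of main interest is thus fixed $k$, with $m$ part of the input.

A randomized algorithm has *ratio* $\rho$ if it always returns a feasible solution and its expected profit is at least $\rho$ times the optimum. A *polynomial-time approximation scheme* (PTAS) achieves ratio $1-\epsilon$ for each fixed $\epsilon>0$. Let $\rho_k$ be the supremum of the ratios of randomized polynomial-time algorithms for $k$ stages, with $m$ part of the input. The degree of the polynomial may depend on $k$.

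For $k=1$ the problem is Multiple Knapsack with equal capacities, so $\rho_1=1$ [5]. For $k=2$, Dawande et al. [9] treated one flowshop, and Chen et al. [6] obtained ratio $1/3-\epsilon$ for arbitrary $m$. Tong et al. [25] presented a PTAS for $k=2$ and fixed $m$. For arbitrary $m$, they asked whether the problem is APX-hard, has a PTAS, or at least allows a ratio above $1/3-\epsilon$. By a theorem of Fleischer et al. [12], any PTAS for one flowshop gives ratio $1-1/e-\epsilon$ for arbitrarily many. That theorem uses nothing about scheduling, so the question is how much more the structure of a flowshop allows.

We determine this amount up to a factor $k^{o(1)}$. We prove that $\rho_k>1-1/e$ for every $k$, and that, as $k\to\infty$,
$$
\frac{1}{\sqrt{k}\,(\log k)^{O(\log\log k)}}\;\le\;\rho_k-\Big(1-\frac1e\Big)\;\le\;O\Big(\frac{\log^{3/4}k}{\sqrt k}\Big).
$$
The lower bound is unconditional (Theorem 2). The upper bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Unique Games Conjecture (UGC), a proof of which has recently been announced [21]. The weaker statement $\rho_k\to1-1/e$ needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 3). Our hardness results concern large $k$ and give no information for $k=2$.

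**Table 1.** Results for $(m,k)$-Flowshop-Packing. Bold entries are proved here. Hardness entries assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Case | Achievable ratio | Upper bound on the ratio |
|---|---|---|
| $k=1$, $m$ in the input | $1-\epsilon$ [5] | |
| $k=2$, $m$ fixed | $1-\epsilon$ [25] | |
| $k=2$, $m$ in the input | $1/3-\epsilon$ [6]; $1-1/e-\epsilon$ from [12, 25] | |
| $k$ fixed, $m$ in the input | $\mathbf{1-1/e+k^{-1/2-o(1)}}$ **(randomized)** | $\mathbf{1-1/e+o(1)}$**;** $\mathbf{1-1/e+k^{-1/2+o(1)}}$ **under the UGC** |

The algorithm calls a job *long* if its total processing time exceeds $1/100$. If the other jobs carry most of the profit, deleting a few of them frees a time window on all machines, and a nearly optimal solution for them can be found. Otherwise we use the fact that a flowshop holds only $O(k)$ long jobs. We round a configuration linear program so that each long job gains about $k^{-1/2}$ over $1-1/e$, while the other jobs, however many there are, lose nothing.

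The hardness proof embeds a covering problem with sets of size $s$ into flowshops with only $s\cdot\mathrm{polylog}\,s$ stages. Every job is as long as the deadline, so it cannot wait. When one job follows another onto a machine, the schedule compares two numbers. About $\sqrt s$ such comparisons decide whether the two jobs belong to a common set. Testing all pairs would need too many stages, so we test only the edges of an expander whose vertices can be brought together cheaply as the jobs overtake one another.

**Organization.** Section 2 discusses related work, and Section 3 fixes notation. Section 4 gives two auxiliary approximation schemes. The algorithm is in Section 5 and the hardness proof is in Section 6. Section 7 lists open questions.

## 2. Related Work

**The Parallel Flowshop Scheduling problem.** For a fixed number of stages, makespan minimization has a PTAS on one flowshop [15], on a fixed number of flowshops [24], and on arbitrarily many [14]. These schemes may exceed the optimal makespan, so they do not respect a hard deadline. Section 4 adapts methods from this line of work, in particular the use of linear programming together with Sevast'janov's theorem by Jansen et al. [16]. It also follows Tong et al. [25] in guessing the most profitable jobs.

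**The Multiple Knapsack problem and its extensions.** Fleischer et al. [12] obtained ratio $1-1/e-\epsilon$ for separable assignment problems whose single-bin problem has a PTAS. Feige and Vondrák [11] exceeded $1-1/e$ for Generalized Assignment. Cohen et al. [7] did so for two-dimensional Vector Multiple Knapsack, and showed that it has no PTAS unless $\mathrm P=\mathrm{NP}$. Sandeep [22] proved hardness of Vector Bin Packing by representing sparse set systems in few dimensions. Our reduction has a similar aim. Its comparisons use random orders, in the spirit of the bound of Füredi and Kahn [13] on the dimension of posets.

**Covering problems of bounded degree.** Feige [10] proved that $1-1/e$ is the threshold for Maximum Coverage. We use sparsification by sampling as in Trevisan [26], random lifts of large girth as in Cohen-Addad et al. [8], and the pairwise independent tests of Austrin and Mossel [2]. One of our rounding procedures uses Broder's min-wise hashing [4]. The other is inspired by Barak et al. [3], who gain order $1/\sqrt D$ over a random assignment for certain constraint problems of degree $D$ by reacting to a random partial assignment.

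## 3. Preliminary

**Definition 1 (The $(m,k)$-Flowshop-Packing problem).** Each job $v$ has rational processing times $a_{v,1},\dots,a_{v,k}\ge0$ and a profit $w_v\ge0$. A solution assigns some jobs to the $m$ flowshops and sequences the operations on every machine. The sequences may differ between machines. Operations are not preempted, and the $i$-th operation of a job runs on the $i$-th machine of its flowshop after its previous operation has ended. All operations must end by time 1. The total profit of the assigned jobs is to be maximized.

We write $\mathrm{OPT}$ for the optimal profit. The *length* of a job is the sum of its processing times. We assume that all lengths are at most 1 and that $m\le n$. A *configuration* is a nonempty set of jobs that one flowshop can complete by the deadline. Nonempty subsets of configurations are configurations.

We may assume that all processing times are positive. Indeed, scale them to integers with an integer deadline $D$, add $1/(2nk)$ to each, and use the deadline $D+1/2$. For fixed sequences, the minimum makespan is the length of a longest path in the precedence graph. It was an integer and grows by at most $1/2$, so the configurations do not change.

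**Theorem 1 (Sevast'janov; see [23]).** *If every machine of a $k$-stage flowshop has load at most $\Lambda$ and every operation has length at most $P$, then a schedule of makespan at most $\Lambda+k(k-1)P$ can be found in polynomial time.*

Suppose time is cut into consecutive intervals $I_1,\dots,I_q$, and each machine is declared *free* in some of them. A *route* for a job on a flowshop is a sequence $i_1\le\dots\le i_k$ such that the $j$-th machine is free in $I_{i_j}$. It sends the $j$-th operation to $I_{i_j}$.

**Lemma 1.** *Let some jobs have routes on one flowshop. Suppose the operations sent to $I_i$ have length at most $P_i$, and have total length at most $|I_i|-k^2P_i$ on each machine. Then these jobs can be scheduled in polynomial time, using each machine only when it is free.*

*Proof.* For each $I_i$, replace the operations sent elsewhere by dummies of length zero, apply Theorem 1, and delete the dummies. Precedence between intervals holds because routes are nondecreasing. ∎

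**Lemma 2.** *Consider a linear program with variables $x_{v,o}\ge0$, a constraint $\sum_o x_{v,o}\le1$ for each job $v$, and $c$ further constraints. In a basic feasible solution, at most $c$ jobs have a fractional variable.*

*Proof.* After adding slack variables, the number of positive variables is at most the number of jobs plus $c$. Counting its slack, each job has at least one positive variable, and a job with a fractional variable has at least two. ∎

## 4. Approximation schemes for a fixed $m$ and for a relaxed deadline

**Lemma 3.** *For fixed $m$ and $k$, the $(m,k)$-Flowshop-Packing problem has a PTAS.*

*Proof.* Let $1/\epsilon$ be an integer and $c=6mk^4/\epsilon$. Rank the jobs of an optimal solution by nonincreasing profit. If there are at most $(c+1)^{1/\epsilon}$ of them, exhaustive search finds the optimum. Otherwise, for some $h=(c+1)^i$ with $0\le i<1/\epsilon$, the jobs of ranks $h+1,\dots,(c+1)h$ have total profit at most $\epsilon\,\mathrm{OPT}$. Discard them, and let $\pi$ be their smallest profit. Then $ch\pi\le\epsilon\,\mathrm{OPT}$. Call the first $h$ jobs *profitable*. Call any other job of the instance *cheap* if its profit is at most $\pi$.

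The start and end times of the profitable operations are *breakpoints*. They cut $[0,1]$ into $q\le3kh$ intervals $I_i$. Discard from the solution each cheap job that has an operation with a breakpoint in its interior, or an operation inside some $I_i$ of length more than $\epsilon|I_i|/k^2$. This removes at most $qmk(1+k^2/\epsilon)\le ch$ jobs, so profit at least $(1-2\epsilon)\mathrm{OPT}$ remains. Let $P_i$ be the length of the longest remaining cheap operation in $I_i$, or 0 if there is none.

We guess $\pi$, $q$, the $P_i$, the profitable jobs, their flowshops, and the indices of the breakpoints at which their operations start and end. There are polynomially many guesses. We keep those in which the spans reserved for these operations respect precedence and are disjoint on each machine. A machine is free outside its reserved spans.

An *option* for a cheap job is a flowshop and a route that sends to each $I_i$ only operations of length at most $P_i$. Let $x_{v,o}$ be the fraction of job $v$ that uses option $o$. We maximize $\sum w_vx_{v,o}$ over $x\ge0$ and breakpoints $0=t_0\le\dots\le t_q=1$, subject to:

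- every reserved span is at least as long as its operation;
- $k^2P_i\le\epsilon(t_i-t_{i-1})$ for every $i$;
- the load sent to $I_i$ on each machine is at most $(1-\epsilon)(t_i-t_{i-1})$;
- $\sum_o x_{v,o}\le1$ for every cheap job $v$.

For the correct guess, the remaining cheap jobs of the optimum, each taken with fraction $1-\epsilon$, give a feasible solution. Fix optimal values of the $t_i$ and take a basic optimal $x$. By Lemma 2, at most $mkq\le ch$ jobs are fractional, and dropping them costs at most $\epsilon\,\mathrm{OPT}$. Lemma 1 schedules the others. Together with the profitable jobs, the profit is at least $(1-4\epsilon)\mathrm{OPT}$. ∎

Let $\mathrm{OPT}_{1-\delta}$ denote the optimal profit for the deadline $1-\delta$.

**Lemma 4.** *For fixed $k$ and $\delta,\epsilon\in(0,1)$, and with $m$ part of the input, a solution of makespan at most 1 and profit at least $(1-\epsilon)\mathrm{OPT}_{1-\delta}$ can be found in polynomial time.*

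*Proof.* For $\tau\in(0,1]$, put $\eta=\delta\tau/(8k^2)$ and $\tau'=\delta\eta/(10k^2)$. Start with $\tau=1$ and iterate $\tau\mapsto\tau'$. For one of the first $\lceil1/\epsilon\rceil$ values, the jobs with length in $(\tau',\tau]$ carry at most an $\epsilon$ fraction of the profit of a fixed optimal solution for deadline $1-\delta$. We guess this value and ignore those jobs. Jobs longer than $\tau$ are *big*, and jobs of length at most $\tau'$ are *tiny*.

A *cell* is an interval $[i\eta,(i+1)\eta)\subseteq[0,1-\delta/4]$. A *slot* reserves a run of consecutive cells on each machine of a flowshop, each run ending no later than the next begins. A big job *fits* a slot if each of its operations is at most as long as the corresponding run. A *pattern* is a set of slots that are disjoint on every machine. There is a constant number of patterns.

Consider one flowshop of the optimal solution. It has at most $k/\tau$ big jobs. Let $\psi$ be the right-continuous increasing function with $\psi(0)=0$ and slope $1+\delta/4$ that is rounded up to a multiple of $\eta$ at each start or end time of a big job's operation. Then
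$$\psi(1-\delta)\le(1-\delta)(1+\delta/4)+2k^2\eta/\tau\le1-\delta/2 .$$
The images of the big jobs under $\psi$ form a pattern, and each big job fits its own slot. Send a tiny operation that starts at time $t$ to the cell containing $\psi(t)$. This gives routes that avoid the slots. The load of a machine in one cell is at most $\eta/(1+\delta/4)+\tau'\le\eta-k^2\tau'$.

The algorithm guesses how many flowshops use each pattern, in $m^{O(1)}$ ways. It assigns big jobs to slots by a maximum-profit matching. For tiny jobs, it takes a basic optimal solution of the linear program that assigns them to flowshops and routes, with load at most $\eta-k^2\tau'$ per machine and cell. Lemma 1 schedules the integrally assigned jobs.

By Lemma 2, at most $mk/\eta$ tiny jobs are fractional. We give at most $2k/\eta$ of them to each flowshop and run them one after another. This takes time at most $2k\tau'/\eta\le\delta/4$, so they fit after the last cell. For the correct guess, only the profit of the ignored jobs is lost. ∎

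From now on, a job is *long* if its length exceeds $1/100$, and *short* otherwise.

**Corollary 1.** *For fixed $k$ and arbitrary $m$, instances with only short jobs can be approximated with ratio $0.9$ in polynomial time.*

*Proof.* Let $\delta=1/(100k)$ and choose $t$ uniformly in $[0,1-\delta]$. Delete from an optimal solution every job with an operation that meets $(t,t+\delta)$, and move all later operations earlier by $\delta$. A job is deleted with probability at most $(1/100+k\delta)/(1-\delta)<0.03$. Hence $\mathrm{OPT}_{1-\delta}\ge0.97\,\mathrm{OPT}$. Apply Lemma 4 with $\epsilon=0.05$. ∎

## 5. Approximation algorithm for the $(m,k)$-Flowshop-Packing problem

Let $L$ be the set of long jobs. A flowshop performs at most $k$ units of work, so a configuration has at most $100k$ long jobs. Put $s=\max\{100k,s_0\}$ and
$$
r^*=\lceil\log_2\log_2s\rceil+1,\qquad d=2\lceil\log_2s\rceil,\qquad
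\alpha=\frac{1}{2d^{r^*/2}\sqrt s},\qquad \beta=\frac{\alpha}{50\cdot2^{r^*}r^*!}.
$$
Then $\beta=s^{-1/2}(\log s)^{-O(\log\log s)}$. We choose the absolute constant $s_0$ so that $3/s\le\beta/16$ for all $s\ge s_0$.

Put $w'_v=(1-1/e+\beta)w_v$ for long jobs and $w'_v=(1-1/e)w_v$ for short jobs. The following program has a variable for each configuration $S$:
$$
\max\ \sum_vw'_vy_v\qquad\text{s.t.}\qquad y_v=\sum_{S\ni v}x_S\le1\ \ \forall v,\qquad\sum_Sx_S\le m,\qquad x\ge0.\tag{C-LP}
$$
Given a PTAS for a single flowshop with arbitrary profits, C-LP can be solved within any fixed factor below 1 in polynomial time, with polynomial support [12]. Lemma 3 supplies this PTAS.

Fix a feasible $x$, and define
$$N_{uv}=\sum_{S\ni u,v}x_S,\qquad b_v=\sum_{u\in L}N_{uv}^2=\sum_{S,S'\ni v}x_Sx_{S'}\,|S\cap S'\cap L| .$$
We describe two procedures that select a random list of configurations. A job is *missed* if no selected configuration contains it. Compared with independent Poisson sampling, the first procedure gains order $b_v/s$. The second gains order $\beta$ on long jobs, but may lose order $b_v/s$. Mixing the two cancels the loss.

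**Procedure A.** Order $L$ uniformly at random. Group the configurations by their first long job, and let each configuration without long jobs form its own group. Every group has total $x$-value at most 1. Independently from each group, select at most one configuration, choosing $S$ with probability $x_S$.

**Lemma 5.** *Procedure A misses a job $v$ with probability at most $e^{-y_v}(1-b_v/(6s))$.*

*Proof.* Fix the order. Let $z_G$ be the $x$-value of the configurations in group $G$ that contain $v$. Since $\sum_Gz_G=y_v\le1$, the job is missed with probability
$$\prod_G(1-z_G)\le\exp\Big(-y_v-\tfrac12\sum_Gz_G^2\Big)\le e^{-y_v}\Big(1-\tfrac13\sum_Gz_G^2\Big).$$
Two configurations $S,S'$ are in the same group if the first long job of their union lies in both. This has probability at least $|S\cap S'\cap L|/(2s)$. Hence $\mathbb E\sum_Gz_G^2\ge b_v/(2s)$. ∎

**Procedure B.**

1. Independently create a Poisson number of *trial copies* of each $S$, with mean $x_S$. Give each copy $c$ an independent uniform sign $\sigma_c$, and select the copies with sign $-1$.
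2. Let $T(u)$ be the set of trial copies containing $u$. Partition the long jobs with $1\le|T(u)|\le r^*$ into *classes* according to $T(u)$. For a class $Q$ with common set $T(Q)$, put $\chi_Q=\prod_{c\in T(Q)}\sigma_c$. Define
$$g_S=\alpha\sum_Q\frac{|S\cap Q|}{\sqrt{|Q|}}\,\chi_Q .$$
3. Independently select a further Poisson number of copies of each $S$, with mean $\frac12x_S\max\{0,1+g_S\}$.

Given the trial copies, the $\chi_Q$ are orthonormal functions of the signs and have mean zero.

**Lemma 6.** *Procedure B misses a job $v$ with probability at most*
$$e^{-y_v}\Big(1+\frac{b_v}{6s}\Big)-2\beta\,y_v^{\,r^*+1}\,\mathbf 1[v\in L].$$

*Proof.* Write $y=y_v$. We may assume $y>0$. The indicator that step 1 misses $v$ is $I=\prod_{c\in T(v)}(1+\sigma_c)/2$, and $\mathbb EI=e^{-y/2}$. Put
$$D=\sum_{S\ni v}x_Sg_S=\alpha\sum_Q\frac{\chi_Q}{\sqrt{|Q|}}\sum_{u\in Q}N_{uv}.$$
Given step 1, step 3 misses $v$ with probability at most
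$$\min\{1,e^{-(y+D)/2}\}\le e^{-y/2}(1-D/2+D^2/4).$$
For $D\ge-y$, this inequality follows from $e^{-t}\le1-t+t^2$ for $t\ge-1$. For $D<-y$, the right side is larger than at $D=-y$, where it is at least 1. Therefore
$$\Pr[v\text{ is missed}]\le e^{-y}-\tfrac12e^{-y/2}\,\mathbb E[ID]+\tfrac14e^{-y/2}\,\mathbb ED^2.\tag{1}$$

Orthonormality and Cauchy–Schwarz give $\mathbb ED^2\le\alpha^2b_v\le b_v/(4s)$. So the last term of (1) is at most $e^{-y}b_v/(6s)$.

Averaged over the signs, $I\chi_Q$ equals $2^{-|T(v)|}$ if $T(Q)\subseteq T(v)$, and 0 otherwise. Every class thus contributes a nonnegative amount to $\mathbb E[ID]$. This proves the lemma for short jobs.

For a long job $v$, we keep only the contribution of its own class $Q(v)$. Let $S_1,S_2,\dots$ be independent configurations containing $v$, each equal to $S$ with probability $x_S/y$. Put $A_r=L\cap S_1\cap\dots\cap S_r$.

Condition on $|T(v)|=r$, where $1\le r\le r^*$. The copies in $T(v)$ are then distributed as $S_1,\dots,S_r$, and $Q(v)\subseteq A_r$. A job $u\in A_r$ belongs to $Q(v)$ unless some trial copy contains $u$ but not $v$. Such copies are independent of $T(v)$, so $u\in Q(v)$ with probability at least $1/e$. Moreover, $\sum_{u\in A_r}N_{uv}=y\,\mathbb E\big[|A_{r+1}|\,\big|\,S_1,\dots,S_r\big]$. It follows that
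$$\mathbb E[ID]\ \ge\ \alpha\sum_{r=1}^{r^*}2^{-r}\cdot\frac{e^{-y}y^r}{r!}\cdot\frac ye\cdot\mathbb E\frac{|A_{r+1}|}{\sqrt{|A_r|}}
\ \ge\ \frac{\alpha y^{r^*+1}}{e^2\,2^{r^*}r^*!}\ \mathbb E\sum_{r=1}^{r^*}\frac{|A_{r+1}|}{\sqrt{|A_r|}}.$$

The last sum is always at least 1. Otherwise $|A_{r+1}|<\sqrt{|A_r|}$ for every $r\le r^*$. Since $|A_1|\le s$, this would give $|A_{r^*}|<2$ and then $|A_{r^*+1}|<1$, although every $A_r$ contains $v$. Substituting in (1) and using $e^{-5/2}/2\ge2/50$ completes the proof. ∎

The procedures may select more than $m$ configurations. In that case we *trim* the list by keeping $m$ of its entries uniformly at random.

**Lemma 7.** *Let $m\ge s^2$. Run Procedure A or Procedure B with probability $1/2$ each, and trim. The union of the resulting configurations has expected profit at least $\sum_vw'_vy_v-3\,\mathrm{OPT}/s$.*

*Proof.* By Lemmas 5 and 6, before trimming a job $v$ is covered with probability at least $1-e^{-y_v}+\beta y_v^{r^*+1}\mathbf 1[v\in L]$. For $0<y\le1$, convexity gives
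$$\frac{1-e^{-y}}y\ge1-\frac1e+\frac{1-y}4,\qquad y^{r^*}\ge1-r^*(1-y).$$
Since $\beta r^*\le1/4$, the expected profit before trimming is at least $\sum_vw'_vy_v$.

Suppose the list has $Z>m$ entries and its union has profit $W$. The expected profit after trimming is at least $Wm/Z$ and at most $\mathrm{OPT}$. The expected loss is therefore at most $W(Z-m)/Z\le(Z-m)\mathrm{OPT}/m$. It remains to show that $\mathbb E(Z-m)_+\le3m/s$.

In Procedure A, given the order, $Z$ is a sum of independent Bernoulli variables and has mean at most $m$. Hence $\mathbb E(Z-m)_+\le\sqrt m\le m/s$.

In Procedure B, let $\mu=\sum_Sx_S\le m$. Step 1 selects a Poisson number of copies with mean $\mu/2$. Step 3 selects a Poisson number with conditional mean
$$\Lambda=\frac\mu2+\frac12\sum_Sx_Sg_S+\frac12\sum_Sx_S(-1-g_S)_+ .$$
By orthonormality and Cauchy–Schwarz, $\mathbb E(\sum_Sx_Sg_S)^2\le\alpha^2\sum_{u\in L}y_u^2\le\alpha^2sm\le m/4$.

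Given the trial copies, $g_S$ is a polynomial of degree at most $r^*$ in the signs, and $\|g_S\|_2^2\le\alpha^2|S\cap L|\le\alpha^2s$. Bonami's inequality [20, Theorem 9.21] gives $\|g_S\|_d\le(d-1)^{r^*/2}\|g_S\|_2\le1/2$. Thus $\mathbb E(-1-g_S)_+\le\mathbb Eg_S^d\le s^{-2}$, and $\mathbb E\Lambda\le m$. Adding the deviations of the two Poisson variables and of $\Lambda$, we obtain
$$\mathbb E|Z-\mu|\le\sqrt{m/2}+\sqrt m+\frac{\sqrt m}4+\frac m{2s^2}\le\frac{3m}s.\qquad∎$$

> **Algorithm 1** (for fixed $k$)
>
> 1. If $m<s^2$, return a solution of ratio $0.9$ computed by Lemma 3.
> 2. Apply Corollary 1 to the short jobs.
> 3. Find a solution $x$ of C-LP within a factor $1-\beta/16$ of its optimum.
> 4. Run Procedure A or Procedure B with probability $1/2$ each, and trim.
> 5. Give each remaining configuration its own flowshop, keeping one occurrence of every job.
> 6. Return the better of the solutions from steps 2 and 5.

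**Theorem 2.** *For every fixed $k$, with $m$ part of the input, Algorithm 1 runs in randomized polynomial time and has ratio at least $1-1/e+\beta/10$. Here $\beta>0$, and $\beta=k^{-1/2}(\log k)^{-O(\log\log k)}$ as $k\to\infty$.*

*Proof.* The case $m<s^2$ is immediate, so let $m\ge s^2$ and fix an optimal solution. If its short jobs have profit at least $\frac34\mathrm{OPT}$, step 2 gives at least $0.675\,\mathrm{OPT}$, which suffices. Otherwise the optimum of C-LP is at least $(1-1/e+\beta/4)\mathrm{OPT}$. By Lemma 7, step 5 has expected profit at least
$$\Big(1-\frac1e+\frac\beta4-\frac\beta{16}-\frac3s\Big)\mathrm{OPT}\ge\Big(1-\frac1e+\frac\beta8\Big)\mathrm{OPT}.$$
Steps 1–3 take polynomial time, and the configurations come with schedules from Lemma 3. Using rational approximations, the random choices can be sampled in polynomial time to within any fixed total variation distance. The difference between $\beta/8$ and $\beta/10$ absorbs the numerical errors. ∎

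## 6. Hardness of the $(m,k)$-Flowshop-Packing problem

### 6.1. The starting problem

Let $E$ be a multiset of $f$-tuples of *points*, where $f\ge2$. For a function $F$ from points to $[0,1]$, let $\nu(F)$ be its average over a random coordinate of a random tuple, and put
$$\mathrm{miss}(F)=\mathbb E_{(z_1,\dots,z_f)\in E}\prod_i(1-F(z_i)).$$
The problem $\mathrm{Cover}(f,\gamma)$ is to distinguish the following cases.

- **Yes:** some $\{0,1\}$-valued $F$ has $\nu(F)=1/f$ and $\mathrm{miss}(F)\le\gamma$.
- **No:** for all $\theta\in[0,1]$, every $F$ with $\nu(F)=\theta/f$ has $\mathrm{miss}(F)\ge e^{-\theta}-\gamma$.

A *unique game* is a bipartite graph on $U\cup W$ with a permutation $\pi_e$ of a label set $\Sigma$ on each edge. A labeling $\lambda$ satisfies $e=(u,w)$ if $\lambda(w)=\pi_e(\lambda(u))$. The UGC [17] states that for every $\epsilon>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish games where a $1-\epsilon$ fraction of the edges can be satisfied from games where at most an $\epsilon$ fraction can. All vertices of $U$ may be assumed to have the same degree [18].

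The next lemma follows by standard methods.

**Lemma 8.** *(a) For every $\gamma>0$, there is an $f$ such that $\mathrm{Cover}(f,\gamma)$ is NP-hard. (b) Under the UGC, $\mathrm{Cover}(f,3/f)$ is NP-hard for every sufficiently large prime $f$.*

*Proof.* (a) Feige's theorem [10], in the form stated in [8, Section 3], gives for every $\epsilon>0$ a constant $f$ with the following property. For regular $f$-uniform hypergraphs on $N$ vertices, it is NP-hard to distinguish whether some $N/f$ vertices meet every edge, or any $N/f$ vertices miss at least a $1/e-\epsilon$ fraction of the edges.

In the second case, let $\nu(F)=\theta/f$ and put $F'=1-(1-F)(1-(1-\theta)/f)$. Then $\nu(F')\le1/f$. Pipage rounding [1] gives at most $N/f$ vertices that miss at most a $\mathrm{miss}(F')$ fraction of the edges. Hence $1/e-\epsilon\le\mathrm{miss}(F')\le e^{\theta-1}\mathrm{miss}(F)$. Take $\epsilon=\gamma/e$.

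(b) Let $\mathcal D$ be the following distribution on $\mathbb F_f^f$. With probability $1/f$ it is uniform. Otherwise it is $(a+bi)_{i\in\mathbb F_f}$ for uniform $a,b\in\mathbb F_f$. It has full support and pairwise independent uniform coordinates.

Draw $z_1,\dots,z_f\in\mathbb F_f^\Sigma$ by using $\mathcal D$ independently for each label. Mossel's theorem ([19]; see [2, Theorem 2.5]) gives $\tau,\Delta>0$, depending only on $f$, with the following property. If $G:\mathbb F_f^\Sigma\to[0,1]$ has all degree-$\Delta$ influences below $\tau$, then
$$\mathbb E\prod_i(1-G(z_i))\ge(1-\mathbb EG)^f-1/f.\tag{2}$$
Recall that these influences are convex in $G$, are at most 1, and sum to at most $\Delta$.

Take a unique game with $\epsilon<\min\{f^{-2},\tau^2/(4\Delta f)\}$. The points are $W\times\mathbb F_f^\Sigma$. To generate a tuple, choose a uniform $u\in U$, independent uniform edges $e_i=(u,w_i)$, and $z_1,\dots,z_f$ as above. The $i$-th point is $(w_i,z_i\circ\pi_{e_i}^{-1})$. This distribution is represented by a multiset of polynomial size.

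If $\lambda$ satisfies a $1-\epsilon$ fraction of the edges, put $F(w,z)=\mathbf 1[z(\lambda(w))=0]$. Then $\nu(F)=1/f$. A nonconstant affine function on $\mathbb F_f$ has a zero, so $\mathrm{miss}(F)\le f\epsilon+2/f\le3/f$.

Now suppose at most an $\epsilon$ fraction can be satisfied, and let $\nu(F)=\theta/f$. Put $G_u(z)=\mathbb E_{e=(u,w)}F(w,z\circ\pi_e^{-1})$, so that $\mathrm{miss}(F)=\mathbb E_u\mathbb E\prod_i(1-G_u(z_i))$. Call $u$ *bad* if some coordinate has degree-$\Delta$ influence at least $\tau$ on $G_u$, and label $u$ with that coordinate. Label $w$ with a random one of the at most $2\Delta/\tau$ coordinates whose degree-$\Delta$ influence on $F(w,\cdot)$ is at least $\tau/2$, if there is one.

By convexity, the matching label is among these coordinates for at least a $\tau/2$ fraction of the edges at a bad vertex. In expectation, at least a $\tau^2/(4\Delta)$ fraction of its edges are satisfied. So at most a $1/f$ fraction of $U$ is bad. By (2) and Jensen's inequality,
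$$\mathrm{miss}(F)\ge(1-\theta/f)^f-2/f\ge e^{-\theta}-3/f.\qquad∎$$

### 6.2. Jobs and their types

Fix $f$ and $\gamma\in(0,1/100)$. Let $p$ be the smallest prime with $p\ge2\gamma^{-1}\sqrt{\ln(ef)}$, and put
$$R=\lceil(2f+2)\ln(200pf^2/\gamma)\rceil,\qquad T=2p(R+1).$$
We reduce $\mathrm{Cover}(f,\gamma)$ to flowshops with deadline $T$ and any fixed number $k\ge T+18p^2$ of stages.

A *type* is a pair $(x,y)\in\{0,\dots,p-1\}^2$. Types $(x,y)$ and $(x',y')$ are *adjacent* if $x\ne x'$ and $y+y'\equiv xx'\pmod p$. The one with the larger first coordinate is the *leader* of the pair, and the other is the *follower*.

**Lemma 9.** *If no type in $X$ is adjacent to a type in $Y$, then $|X||Y|\le4p^3$.*

*Proof.* Let $A$ be the $0/1$ matrix of the relation $y+y'\equiv xx'$, including $x=x'$. Its row sums are $p$. Counting common neighbors gives $A^2=pI+J_{p^2}-I_p\otimes J_p$, where $J$ denotes an all-ones matrix. Thus $A$ has norm at most $\sqrt p$ on the vectors orthogonal to the all-ones vector. The entries with $x=x'$ form a permutation matrix. Subtracting it gives $0\ge|X||Y|/p-(\sqrt p+1)\sqrt{|X||Y|}$, which implies the claim. ∎

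Let $M$ be a sufficiently large constant depending on $f$ and $\gamma$. Take $M$ copies of each tuple of $E$, and let $m=M|E|$ be the number of flowshops. A *position* is a coordinate of a tuple copy. For every point $z$ that occurs, create a *cloud* with as many *nodes* as there are positions holding $z$. There are $fm$ nodes in total.

Independently for each type and each point $z$, choose a uniformly random bijection between the positions holding $z$ and the cloud of $z$. For a given type, each tuple copy now determines a set of $f$ nodes. This set is a *job* of that type and has profit 1. The $m$ jobs of each type partition the nodes, and there are $p^2m$ jobs in total.

**Lemma 10.**

1. *In the Yes case, some $m$ nodes meet at least a $1-\gamma$ fraction of the jobs.*
2. *In the No case, with probability at least $0.99$, every set of $\theta m\le m$ nodes meets at most a $1-e^{-\theta}+3\gamma$ fraction of the jobs.*
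3. *With probability at least $1-\gamma/100$, a given job lies on no cycle of the job–node incidence graph that contains at most $p^2$ jobs.*

*Proof.* For part 1, take the clouds of the points with $F(z)=1$.

For part 2, fix a set $Y$ of $\theta m$ nodes, and let $F(z)$ be the fraction of the cloud of $z$ that lies in $Y$. Then $\nu(F)=\theta/f$. The nodes of a job are within total variation distance $f^2/M\le\gamma$ of independent uniform samples from their clouds. So the expected fraction of jobs met by $Y$ is at most $1-e^{-\theta}+2\gamma$.

Reveal, one at a time, the position of each node of $Y$ in each type. There are at most $p^2m$ steps. A transposition in one bijection moves at most one position occupied by $Y$, so it changes the number of jobs met by at most 1. The differences of the Doob martingale are therefore at most 1. By Azuma's inequality, an excess of $\gamma p^2m$ has probability at most $e^{-\gamma^2p^2m/2}\le(ef)^{-2m}$. There are at most $(ef)^m$ sets $Y$, and $m\ge M$.

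For part 3, explore the incidence graph from the given job, following paths with at most $p^2$ jobs. Whenever a job is reached, reveal all its nodes. At most $B$ nodes are revealed, where $B$ depends only on $f$ and $p$. Each is uniform among at least $M-B$ nodes of its cloud. A cycle can close only if a node repeats, which has probability at most $B^2/(M-B)\le\gamma/100$. ∎

Next we express intersection of jobs by comparisons.

**Lemma 11.** *In randomized polynomial time, we can mark some jobs and, for each pair of adjacent types, give every job $u$ of these types numbers $\phi_1(u),\dots,\phi_R(u)\in[0,1/4]$, so that the following holds. Each job is marked with probability at most $\gamma/100$. For a leader job $u$ and an unmarked follower job $v$,*
$$u\cap v\ne\emptyset\iff\phi_r(u)\le\phi_r(v)\text{ for all }r.$$

*Proof.* Fix a pair of adjacent types. Each job of one type meets at most $f$ jobs of the other. We can therefore greedily color the leader jobs with $f^2$ colors so that those meeting a common follower job have different colors.

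Number the leader jobs, and choose $R$ independent orders on them as follows. List the colors in random order. Toss one fair coin to decide whether jobs of equal color are listed by increasing or by decreasing number. For a leader job $u$, let $\phi_r(u)$ be its rank in the $r$-th order divided by $4m$. For a follower job $v$, let $\phi_r(v)$ be the largest $\phi_r(u)$ among the leader jobs $u$ meeting $v$. The forward implication is immediate.

Fix $v$, a color $c$, and a coin outcome. An order *serves* this choice if its coin has that outcome and $c$ comes after every other color of a leader job meeting $v$. This has probability at least $1/(2f+2)$. Mark $v$ if some choice is served by no order, for some pair in which its type is the follower. The probability of this is at most $2pf^2e^{-R/(2f+2)}\le\gamma/100$.

Suppose $v$ is unmarked and $u\cap v=\emptyset$. At most one leader job meeting $v$ has the color of $u$. Choose that color, and a coin outcome that puts $u$ after this job if it exists. In an order serving this choice, $\phi_r(u)>\phi_r(v)$. ∎

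We delete all marked jobs and all jobs on cycles with at most $p^2$ jobs. By Markov's inequality, with probability at least $0.98$ we delete at most a $\gamma$ fraction of the jobs.

### 6.3. Processing times

There are $2p$ *phases* $h=0,\dots,2p-1$. In phase $h$, type $(x,y)$ has the *place*
$$
\mathrm{pl}_h(x,y)=\begin{cases}3\big(p(h-2x)+y\big)&\text{if }2x\le h,\\[2pt]
3\big(p(2x-h)+((x(h-x)-y)\bmod p)\big)+1&\text{if }2x>h.\end{cases}
$$
The residue of a place modulo 3 identifies the case. Its quotient by 3 then identifies $|2x-h|$ and the last summand. This gives the following properties.

- **(P1)** The places in one phase are distinct integers in $[0,6p^2)$.
- **(P2)** We have $\mathrm{pl}_h(x,y)=\mathrm{pl}_h(x',y')+1$ exactly when the two types are adjacent, $(x,y)$ is the leader, and $x+x'=h$. We then call them *partners* in phase $h$.
- **(P3)** The place of a type changes by less than $6p$ between consecutive phases.

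A type has at most one partner per phase, and any two adjacent types are partners in exactly one phase.

Phase $h$ consists of the *steps* $t=h(R+1)+r$ with $1\le r\le R+1$. For such a step and a job $u$, define
$$\mathrm{st}_t(u)=t+6ph+\mathrm{pl}_h(\text{type of }u).$$
By (P1), this is a stage in $\{1,\dots,k\}$. It increases by exactly 1 per step within a phase, and by (P3) it also increases between phases.

If $r\le R$ and the type of $u$ has a partner in phase $h$, put $c_t(u)=t+\phi_r(u)$, using the numbers of that pair. Otherwise put $c_t(u)=t$. Let $c_0(u)=0$. The operation of $u$ on stage $\mathrm{st}_t(u)$ has length $c_t(u)-c_{t-1}(u)>0$, and its operations on all remaining stages have length zero. Every job has length $c_T(u)=T$, which is the deadline.

**Lemma 12.** *A nonempty set of undeleted jobs is a configuration if and only if its jobs have distinct types and any two of them with adjacent types share a node.*

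*Proof.* No job can wait, so $u$ must occupy stage $\mathrm{st}_t(u)$ during $[c_{t-1}(u),c_t(u)]$. Two jobs of the same type overlap in step 1. For jobs $u,v$ of different types, compare step $t$ of $u$ with step $t'\ge t$ of $v$.

- If $t'=t$, the stages differ by (P1).
- If $t'\ge t+2$, then $c_t(u)\le t+1/4<c_{t'-1}(v)$, so the intervals are disjoint.
- If $t'=t+1$ and $t$ ends a phase, the intervals share only the endpoint $t$.
- If $t'=t+1$ and $t=h(R+1)+r$ with $r\le R$, then by (P2) the stages coincide exactly when the types are partners in phase $h$ and $u$ is the leader. In that case the operations overlap exactly when $\phi_r(u)>\phi_r(v)$.

Operations of length zero occur only at multiples of $R+1$. At those times no machine is in the middle of an operation, so they cause no conflict. Lemma 11 now gives the claim. ∎

### 6.4. The gap

Only adjacent types are compared, but this forces almost all jobs of a large configuration to share one node.

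**Lemma 13.** *In a configuration $X$ with $|X|\ge p^2/4$, all but at most $128p$ jobs contain a common node.*

*Proof.* By Lemma 12, $|X|\le p^2$. Since we deleted the jobs on short cycles, the incidence graph of $X$ is a forest. It has a vertex $z$ whose removal leaves components with at most $|X|/2$ jobs each.

Add components to a first group, in decreasing order of their number of jobs, until it has at least $|X|/4$ jobs. It then has at most $|X|/2$ jobs. The other components form a second group with at least $|X|/2-1\ge|X|/4$ jobs. So both groups have at least $p^2/16$ jobs.

Call a job other than $z$ *foreign* if it is not incident to $z$. A foreign job shares no node with any job of the opposite group. By Lemma 12, its type is not adjacent to any type in that group. By Lemma 9, each group has at most $4p^3/(p^2/16)=64p$ foreign jobs.

If $z$ is a node, it is the required one. If $z$ is a job, all other jobs are foreign, and any node of $z$ will do. ∎

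**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\rho_k\to1-1/e$ as $k\to\infty$. If the UGC also holds, then*
$$\rho_k\le1-\frac1e+O\Big(\frac{\log^{3/4}k}{\sqrt k}\Big).$$
*Both statements hold already for unit profits and positive processing times.*

*Proof.* For fixed $f$ and $\gamma$, the construction takes polynomial time. With probability at least $0.97$, at most a $\gamma$ fraction of the jobs is deleted and, in the No case, the conclusion of Lemma 10(2) holds. Assume this happens.

In the Yes case, take the $m$ nodes from Lemma 10(1). By Lemma 12, the undeleted jobs containing one node fit on one flowshop. Hence $\mathrm{OPT}\ge(1-2\gamma)p^2m$.

In the No case, consider any solution, and let $\theta m$ of its flowshops have at least $p^2/4$ jobs. Lemma 13 gives a node for each of them. By Lemma 10(2), the profit divided by $p^2m$ is at most
$$1-e^{-\theta}+3\gamma+\frac{128}p+\frac{1-\theta}4\ \le\ 1-\frac1e+67\gamma.$$
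Here we used $p\ge2/\gamma$, and that $1-e^{-\theta}+(1-\theta)/4$ increases on $[0,1]$ because $1/e>1/4$.

Suppose an algorithm has a ratio larger than $(1-1/e+67\gamma)/(1-2\gamma)$. Running it a constant number of times would then decide $\mathrm{Cover}(f,\gamma)$ with bounded error. So whenever $\mathrm{Cover}(f,\gamma)$ is NP-hard, we have $\rho_k\le1-1/e+O(\gamma)$ for all $k\ge T+18p^2$. Lemma 8(a) and Theorem 2 give the first statement.

Under the UGC, take a large prime $f$ and $\gamma=3/f$. Then $p=O(f\sqrt{\log f})$ and $R=O(f\log f)$, so $T+18p^2=O(f^2\log^{3/2}f)$. For large $k$, Bertrand's postulate provides a prime $f=\Theta(\sqrt k/\log^{3/4}k)$ for which this is at most $k$. Lemma 8(b) gives the second statement.

Finally, the perturbation from Section 3 makes all processing times positive without changing the configurations. ∎

## 7. Conclusion

With arbitrarily many flowshops and any fixed number $k$ of stages, a randomized polynomial-time algorithm achieves a ratio above $1-1/e$. Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best possible ratio is $1-1/e+k^{-1/2+o(1)}$. The hardness needs both an unbounded number of flowshops and an exact deadline: by Lemmas 3 and 4, giving up either one allows an approximation scheme.

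The following questions are not settled here.

1. The two bounds on $\rho_k-(1-1/e)$ differ by a factor $(\log k)^{O(\log\log k)}$. What is the exact order, and can a deterministic algorithm attain it?
2. In our hard instances, jobs overtake one another. What is the threshold if all machines of a flowshop must use the same job order?
3. We have not optimized the constants. What is the exact value of $\rho_k$ for small $k$, in particular for $k=2$?

## References

[1] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 2004.

[2] P. Austrin, E. Mossel. Approximation resistant predicates from pairwise independence. *Comput. Complexity* 18, 2009. Numbering as in arXiv:0802.2300.

[3] B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. APPROX/RANDOM 2015.

[4] A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

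[5] C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* 35, 2005.

[6] J. Chen, M. Huang, Y. Guo. Scheduling on multiple two-stage flowshops with a deadline. AAIM 2021.

[7] T. Cohen, A. Kulik, H. Shachnai. Improved approximation for two-dimensional vector multiple knapsack. arXiv:2307.02137, 2023.

[8] V. Cohen-Addad, Karthik C. S., E. Lee. On approximability of clustering problems without candidate centers. SODA 2021. arXiv:2010.00087.

[9] M. Dawande, S. Gavirneni, R. Rachamadugu. Scheduling a two-stage flowshop under makespan constraint. *Math. Comput. Modelling* 44, 2006.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[11] U. Feige, J. Vondrák. Approximation algorithms for allocation problems: improving the factor of 1 − 1/e. FOCS 2006.

[12] L. Fleischer, M. Goemans, V. Mirrokni, M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.* 36, 2011.

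[13] Z. Füredi, J. Kahn. On the dimensions of ordered sets of bounded degree. *Order* 3, 1986.

[14] M. Gong, G. Lin, E. Miyano, B. Su, W. Tong. A polynomial-time approximation scheme for an arbitrary number of parallel identical multi-stage flow-shops. *Ann. Oper. Res.*, 2024.

[15] L. Hall. Approximability of flow shop scheduling. *Math. Program.* 82, 1998.

[16] K. Jansen, R. Solis-Oba, M. Sviridenko. Makespan minimization in job shops: a linear time approximation scheme. *SIAM J. Discrete Math.* 16, 2003.

[17] S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.

[18] S. Khot, O. Regev. Vertex cover might be hard to approximate to within 2 − ε. *J. Comput. Syst. Sci.* 74, 2008.

[19] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19, 2010.

[20] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[21] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

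[22] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. FOCS 2021. arXiv:2101.02854.

[23] S. Sevast'janov. On some geometric methods in scheduling theory: a survey. *Discrete Appl. Math.* 55, 1994.

[24] W. Tong, E. Miyano, R. Goebel, G. Lin. An approximation scheme for minimizing the makespan of the parallel identical multi-stage flow-shops. *Theoret. Comput. Sci.* 734, 2018.

[25] W. Tong, Y. Xu, H. Zhang. A polynomial-time approximation scheme for parallel two-stage flowshops under makespan constraint. *Theoret. Comput. Sci.* 922, 2022. arXiv:2201.04196.

[26] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC 2001.
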